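# Differentially Private Testing of Many Distributions on the Same Individuals

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many individuals are needed to run $T$ hypothesis tests, one per attribute, when all the answers together must be $(\varepsilon,\delta)$-differentially private. For identity and closeness testing over $k$ elements, our bounds are tight up to logarithmic factors, under both pure and approximate privacy.

The bounds come from two theorems that hold for every testing problem on a finite domain. If the attributes may be arbitrarily dependent, composing $T$ separate tests is optimal up to a constant factor. If they are independent, the complexity is characterized, up to one logarithmic factor, by the sensitivity and the variance of a single test statistic, and only the variance has to shrink with $T$. In particular, any tester that uses $n_0$ samples can be run on $T$ independent attributes under pure privacy with $\tilde O((n_0+T)/\varepsilon)$ individuals. Composition can require $\Omega(n_0T/\varepsilon)$.

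For the first theorem, we turn every coupling lower bound for one test into a fingerprinting lower bound for many. For the second, we extract a low-variance statistic from an arbitrary private algorithm, and we show how to release many such statistics together.

## 1 Introduction

The cost of privacy for a single distribution test is well understood. Acharya, Sun, and Zhang [ASZ18] found the sample complexity of identity testing under differential privacy [DMNS06], and Zhang [Zha21] completed the picture for closeness testing. The upper bounds privatize a statistic of low sensitivity. The lower bounds couple the two hypotheses at small Hamming distance, a method that [ASZ18] proposed as a general framework.

A data set is seldom used for only one test. A survey or a genetic study records many attributes of each participant and tests each of them, and the privacy guarantee must cover all the outcomes together. The standard solution divides the privacy budget: each of $T$ tests receives $\varepsilon/T$, or about $\varepsilon/\sqrt{T\log(1/\delta)}$ under approximate privacy [DRV10]. These rates are optimal for composing arbitrary mechanisms [KOV15]. That does not say whether an algorithm that sees all the attributes at once can test them with fewer individuals.

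In this paper we ask how the sample complexity of private testing grows with the number of tests.

### 1.1 Results and Techniques

The input is a table with one row per individual and $T$ columns. The answer for a column must be correct with probability $0.9$ whenever that column is an i.i.d. sample from the null or the alternative. The other columns need not satisfy either hypothesis. Write

$$L=\min\{T,\log(1/\delta)\},\qquad \sigma=\frac{\varepsilon}{\sqrt{TL}},\qquad \tau=\frac{\varepsilon}{\sqrt T},$$

so that $\sigma$ is, up to a constant, the budget that composition gives each test. For domain size $k$ and distance $\alpha$, let

$$P(x,y)=\frac{\sqrt k}{\alpha\sqrt x}+\frac{k^{1/3}}{\alpha^{4/3}y^{2/3}}+\frac1{\alpha y}.$$

Table 1 collects the results.

| Problem | One test (known) | $T$ dependent attributes | $T$ independent attributes |
|---|---|---|---|
| Any problem $\Pi$ | $S(\Pi,\varepsilon)$ | $S(\Pi,\sigma)$ | $B(\varepsilon,\tau)+L/\varepsilon$ |
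| Worst case for given $n_0$ | $n_0/\varepsilon$ | $n_0/\sigma$ | $(n_0+\sqrt{n_0T}+L)/\varepsilon$ |
| Identity | $n_0+P(\varepsilon,\varepsilon)$ | $n_0+P(\sigma,\sigma)$ | $n_0+P(\varepsilon,\tau)+L/\varepsilon$ |
| Closeness | $n_0+P(\varepsilon,\varepsilon)$ | $n_0+P(\sigma,\sigma)$ | $n_0+P(\tau,\tau)+L/\varepsilon$ |

*Table 1: Sample complexity, where $n_0$ is the non-private complexity of one test. The last column is tight up to a logarithmic factor and the others up to constants.*

1. **Dependent Attributes.** For every testing problem, $T$ tests cost as much as one test with privacy parameter $\sigma$ (Theorem 2). Whenever a single test is impossible, a coupling certifies it. We embed a fingerprinting code in the rows where the coupled samples differ.

2. **Independent Attributes.** Let $B(\varepsilon,\tau)$ be the least $n$ for which some statistic on $n$ samples separates the hypotheses with sensitivity at most $\varepsilon$ and variance at most $n\tau^2$ (Definition 3). The complexity is $B(\varepsilon,\tau)+L/\varepsilon$, up to a logarithmic factor (Theorem 4). The sensitivity requirement is the same as for one test. One consequence is that pure privacy enjoys the $\sqrt T$ rate of advanced composition, at an additive cost of $T/\varepsilon$.

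3. **Binary Testing and a General Reduction.** Any non-private tester yields an algorithm for independent attributes with $\tilde O((n_0+\sqrt{n_0T}+L)/\varepsilon)$ rows, and a binary problem shows that this is optimal (Theorem 9). Up to a logarithmic factor, $n_0$ tests fit within the generic $O(n_0/\varepsilon)$ bound for one test [CDK17, ADR18].

4. **Identity Testing.** The three privacy terms of [ASZ18] compose differently (Theorem 10). For independent attributes, the first is paid only once. For constant $\alpha$ and $\varepsilon$, running $\sqrt k$ tests under pure privacy takes $\tilde\Theta(\sqrt k)$ individuals if the attributes are independent, and $\Theta(k^{3/4})$ otherwise.

5. **Closeness Testing.** Here the first term grows with $T$ even for independent attributes (Theorem 13). Identity and closeness therefore have the same privacy overhead for one test, but not for many.

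The general lower bounds in Theorems 2 and 4 use tables whose rows are exchangeable but not necessarily i.i.d. For identity and closeness we also prove the lower bounds with i.i.d. rows, losing at most a polylogarithmic factor. Our algorithm for independent attributes takes exponential time. A general characterization for i.i.d. rows and an efficient algorithm are left open.

### 1.2 Related Work

Finite-sample private testing was studied in [CDK17, ADR18, ASZ18, Zha21]. Canonne et al. [CKM+19] characterized a single test of simple hypotheses and observed that couplings are dual to private tests. We use this duality for composite hypotheses. Dwork, Su, and Zhang [DSZ21] studied private control of the false discovery rate.

The closest precedents for many tasks concern one-way marginals [HT10, BUV14, DSS+15, SU16] and the direct-sum problem for private learning [BNS16]. Lemma 3 combines Tardos's code [Tar08] with the group privacy argument of Steinke and Ullman [SU16]. Lemma 5 is also a tracing argument, with a score built from the algorithm itself. Our variance parameter uses the paired samples of [SZ20] and is related to leave-one-out stability [FS18].

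Lemma 7 builds on Lipschitz extension of output densities [BCSZ18], mechanisms that inspect subsets of the data [FDY22, KL23, LRSS25], and propose-test-release [DL09]. Variance lower bounds for test statistics are closely tied to replicable testing [LY24, AAC+25], and we use a theorem of [AAC+25] for closeness. Lemma 11 is a one-sided form of the moment matching used for functional estimation and tolerant testing [WY16, CJKL22].

### 1.3 Organization of the paper

Section 2 defines the problems. Sections 3 and 4 prove the two general theorems. Sections 5, 6, and 7 apply them to binary, identity, and closeness testing. Three lemmas are proved in the appendices.

## 2 Preliminaries

The domain $\mathcal X$ is finite, $u$ is the uniform distribution, and $d_H$ is Hamming distance. Logarithms are natural. A tilde hides factors polylogarithmic in the bound itself. Throughout,

$$0<\varepsilon\le1,\qquad 0\le\delta\le(\varepsilon/2T)^4,$$

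and $L=T$ when $\delta=0$. The upper bounds need only $\delta\le 1/e$.

**Definition 1.** An algorithm $\mathcal A$ on tables in $\mathcal X^{m\times T}$ is *$(\varepsilon,\delta)$-DP* if $\Pr(\mathcal A(z)\in E)\le e^\varepsilon\Pr(\mathcal A(z')\in E)+\delta$ for all events $E$ and all $z,z'$ that differ in one row.

For tables that differ in $j$ rows, the same inequality holds with parameters $(j\varepsilon,e^{j\varepsilon}\delta/\varepsilon)$. We call this *group privacy*.

**Definition 2.** A *testing problem* $\Pi$ is a pair $H_0,H_1$ of disjoint nonempty sets of distributions on $\mathcal X$. An algorithm with outputs in $\{0,1\}^T$ is *correct* on a random table $Z$ if $\Pr(\mathcal A(Z)_t=b)\ge0.9$ for every column $t$ whose law is $p^m$ with $p\in H_b$.

- $S^{\rm dep}(\Pi)$ is the least $m$ for which some $(\varepsilon,\delta)$-DP algorithm is correct on all tables with exchangeable rows.
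- $S^{\rm ind}(\Pi)$ is defined likewise, for tables with exchangeable rows and mutually independent columns.
- $S(\Pi,\gamma)$ is the sample complexity of one $(\gamma,0)$-DP test.

A lower bound *holds for i.i.d. rows* if it applies even when correctness is required only on those tables in the class whose rows are i.i.d. For such tables, a majority vote over $O(\log T)$ disjoint batches makes all the required answers correct simultaneously with probability $0.9$.

**Definition 3.** A statistic $F:\mathcal X^n\to[-1,1]$ *separates* $\Pi$ if its mean under $p^n$ is at most $-1/10$ for all $p\in H_0$ and at least $1/10$ for all $p\in H_1$. Its *sensitivity* $\Delta(F)$ is the largest change caused by changing one sample. Its *hybrid variance* is

$$V(F)=\max_{x,x'\in\mathcal X^n}\operatorname{Var}F(X),$$

where each $X_i$ independently equals $x_i$ or $x_i'$ with probability $1/2$. Let $B(\varepsilon,\gamma)$ be the least $n$ for which a separating statistic has $\Delta(F)\le\varepsilon$ and $V(F)\le n\gamma^2$.

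Averaging $F$ over permutations of its arguments increases neither $\Delta$ nor $V$, so we may take $F$ symmetric. We use the Efron–Stein inequality in the following form. Under any product measure, $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$ whenever $F_i$ does not depend on coordinate $i$.

**Lemma 1.** *Let $0<\gamma\le1$.*

*(a) If $\gamma\le\varepsilon$, then $B(\varepsilon,\gamma)\le S(\Pi,\gamma)$.*

*(b) If a separating statistic on $n$ samples has sensitivity $O(\gamma)$, then $S(\Pi,\gamma)=O(n)$.*

*(c) $S^{\rm dep}(\Pi)\ge S^{\rm ind}(\Pi)=\Omega(S(\Pi,\varepsilon))$, and this lower bound holds for i.i.d. rows.*

*Proof.* Let $g(x)$ be the probability that a $(\gamma,\delta)$-DP test outputs 1. Then $\Delta(g)\le1-e^{-\gamma}+\delta\le\gamma+\delta$, and $g-1/2$ separates. Efron–Stein gives $V(g)\le n\Delta(g)^2$, and taking $\delta=0$ proves (a). For (b), average the statistic over a large constant number of disjoint batches, add Laplace noise, and output the sign. For (c), fill the other columns with a constant and apply (b) to $g-1/2$. ∎

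In particular, changing $\gamma$ by a constant factor changes $S(\Pi,\gamma)$ by at most a constant factor. In the next two problems, $k\ge2$ and $0<\alpha\le1/4$.

**Identity Testing (IT).** For a known $q$ on $[k]$, let $H_0=\{q\}$ and $H_1=\{p:d_{TV}(p,q)\ge\alpha\}$. Complexities refer to the worst $q$. By [ASZ18], for $\gamma\le1$,

$$S({\tt IT},\gamma)=\Theta\left(\frac{\sqrt k}{\alpha^2}+P(\gamma,\gamma)\right).\tag{1}$$

**Closeness Testing (CT).** A sample is a pair drawn from $p\times q$ on $[k]^2$. The hypotheses are $p=q$ and $d_{TV}(p,q)\ge\alpha$. Protecting pairs instead of single samples changes the privacy parameters only by constant factors. By [Zha21, Theorem 7], for $\gamma\le 1$,

$$S({\tt CT},\gamma)=\Theta\left(\frac{k^{2/3}}{\alpha^{4/3}}+\frac{\sqrt k}{\alpha^2}+P(\gamma,\gamma)\right).\tag{2}$$

## 3 Dependent Attributes: Bounds via Coupling

**Theorem 2.** *For every testing problem, $S^{\rm dep}(\Pi)=\Theta\big(S(\Pi,\varepsilon/\sqrt{TL})\big)$, with absolute constants.*

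The lower bound rests on the next lemma, which is proved in Appendix A. It says that a small set of rows cannot control all $T$ answers.

**Lemma 3.** *Let $T$ exceed a suitable absolute constant, let $D\ge0$, and let $\mathcal A$ be $(\varepsilon,\delta)$-DP. Suppose that for every $d\ge1$ there is a random map $\Phi$ from $\{0,1\}^{d\times T}$ to tables with the following properties.*

*(i) If column $t$ of $W$ is constant with value $b$, then $\Pr(\mathcal A(\Phi(W))_t=b)\ge0.8$.*

*(ii) With probability at least $0.8$ over $\Phi$, changing one row of any $W$ changes at most $D/d+\log d+10$ rows of $\Phi(W)$.*

*Then $D=\Omega(\sqrt{TL}/\varepsilon)$.*

*Proof of Theorem 2.* The upper bound is basic composition when $L=T$, and advanced composition [DRV10] otherwise. For bounded $T$, the lower bound is Lemma 1(c).

Let $T$ be large, and let $\mathcal A$ be a correct private algorithm with $m$ rows. By Lemma 1(b), it suffices to find a separating statistic on $m$ samples with sensitivity at most $C\sigma$, for a large constant $C$. Suppose there is none.

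By the minimax theorem, there are finite mixtures $Q_b$ of $\{p^m:p\in H_b\}$ such that $\mathbb E_{Q_1}g-\mathbb E_{Q_0}g<1/5$ for every $g:\mathcal X^m\to[0,1]$ with $\Delta(g)\le C\sigma$. Up to additive constants, these $g$ are exactly the 1-Lipschitz functions for the metric $\min\{1,C\sigma d_H\}$. Kantorovich–Rubinstein duality gives a coupling $(X,X')$ of $Q_0$ and $Q_1$ with

$$\mathbb E\min\{1,C\sigma\, d_H(X,X')\}<1/5 .$$

Thus $d_H(X,X')\le D:=1/(C\sigma)$ with probability at least $0.8$.

To define $\Phi$, draw $(X,X')$ and split the positions where they differ into $d$ groups of nearly equal size. Column $t$ of $\Phi(W)$ agrees with $X'$ on group $i$ if $W_{it}=1$, and with $X$ elsewhere. Finally, apply one uniformly random permutation to the rows.

Property (ii) holds because each group has size at most $D/d+1$ when $d_H(X,X')\le D$. The table has exchangeable rows, and a constant column $b$ of $W$ produces a column with law $Q_b$. Conditioning on the mixture component gives (i). Lemma 3 now yields $D=\Omega(1/\sigma)$, which is false for large $C$. ∎

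## 4 Independent Attributes: Bounds via Variance

**Theorem 4.** *For every testing problem, let $N=B(\varepsilon,\varepsilon/\sqrt T)+L/\varepsilon$. Then, with absolute constants,*

$$\Omega(N)\le S^{\rm ind}(\Pi)\le O(N\log 2N).$$

### 4.1 Independent Attributes – Lower Bounds

**Lemma 5.** *Let $\mathcal F$ be a nonempty family of product measures on $\mathcal X^m$. Suppose an $(\varepsilon,\delta)$-DP algorithm is correct whenever the columns are independent and each is either i.i.d. or a randomly permuted draw from a member of $\mathcal F$. Then some separating statistic $F$ on $m$ samples satisfies $\Delta(F)\le\varepsilon$ and $\operatorname{Var}_\mu F\le m\varepsilon^2/T$ for all $\mu\in\mathcal F$.*

*Proof.* The separating statistics with $\Delta(F)\le\varepsilon$ form a compact convex set, and $\operatorname{Var}_\mu F$ is convex and continuous in $F$. By the minimax theorem, it suffices to meet the variance bound on average over an arbitrary finitely supported prior $\pi$ on $\mathcal F$.

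Independently for each $t$, draw a measure from $\pi$, permute its coordinates at random to obtain $\nu_t$, and draw the column $Z_t\sim\nu_t$. Let $Y$ be the output of the algorithm. Let $g_t(x)$ be the probability that $Y_t=1$ when column $t$ is replaced by $x$. Then $\Delta(g_t)\le2\varepsilon$. The mean of $g_t$ is at most $0.1$ under $H_0$ and at least $0.9$ under $H_1$.

Given $\nu=(\nu_1,\dots,\nu_T)$, all entries of the table are independent. Define

$$\xi_{it}=\mathbb E[g_t(Z_t)\mid\nu,\text{ rows }1,\dots,i]-\mathbb E[g_t(Z_t)\mid\nu,\text{ rows }1,\dots,i-1].$$

This is a function of $(\nu_t,Z_t)$, and $\mathbb E[Y_t\mid\nu_t,Z_t]=g_t(Z_t)$. Writing $\xi_i=(\xi_{it})_t$, we therefore have

$$\Sigma:=\sum_t\mathbb E\operatorname{Var}_{\nu_t}g_t=\sum_i\mathbb E\|\xi_i\|_2^2=\sum_i\mathbb E\langle Y,\xi_i\rangle .$$

Fix $i$, and let $Y'$ be the output when row $i$ is resampled given $\nu$. Conditionally on $\nu$, $Y'$, and the other rows, the variables $\xi_{i1},\dots,\xi_{iT}$ are independent and centered. Hence

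$$\mathbb E\langle Y',\xi_i\rangle=0,\qquad \mathbb E|\langle Y',\xi_i\rangle|\le(\mathbb E\|\xi_i\|_2^2)^{1/2}.$$

Apply privacy to the positive and negative parts of $y\mapsto\langle y,\xi_i\rangle$, which is bounded by $T$. This gives

$$\mathbb E\langle Y,\xi_i\rangle\le(e^\varepsilon-1)(\mathbb E\|\xi_i\|_2^2)^{1/2}+2\delta T .$$

Summing over $i$ and using Cauchy–Schwarz, $\Sigma\le2\varepsilon\sqrt{m\Sigma}+2m\delta T$. Since $\delta T\le\varepsilon^2$, it follows that $\Sigma\le8m\varepsilon^2$.

Let $F$ be the average of $(g_t-1/2)/4$ over $t$ and over permutations of the arguments. It separates, and $\Delta(F)\le\varepsilon$. By convexity, $\mathbb E_{\mu\sim\pi}\operatorname{Var}_\mu F\le\Sigma/(16T)\le m\varepsilon^2/T$. ∎

Taking $\mathcal F$ to be the hybrid measures of Definition 3 gives $S^{\rm ind}(\Pi)\ge B(\varepsilon,\tau)$. The other term in $N$ is a packing bound.

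**Lemma 6.** *$S^{\rm ind}(\Pi)=\Omega(L/\varepsilon)$, and this holds for i.i.d. rows.*

*Proof.* Fix $p_0\in H_0$ and $p_1\in H_1$. Draw $b$ uniformly from $\{0,1\}^T$, and draw column $t$ from $p_{b_t}^m$. By Markov's inequality, the output agrees with $b$ in at least $3T/4$ places with probability at least $0.6$. On a fixed table, this probability is at most $e^{-T/8}$. Group privacy and $\delta/\varepsilon\le\delta^{3/4}$ give

$$0.6\le e^{\varepsilon m}(e^{-T/8}+\delta/\varepsilon)\le2e^{\varepsilon m-L/8}.$$

This proves the lemma for large $L$. For bounded $L$, the statistic from Lemma 5, applied with i.i.d. measures, must vary by at least $1/5$. Hence $m\varepsilon\ge1/5$. ∎

### 4.2 Independent Attributes – Upper Bounds

As in [ASZ18], we pass each statistic through a sigmoid. The resulting $T$ bits are not jointly private. We will show, however, that their likelihood is usually stable under deletion of rows. The next lemma, proved in Appendix B, turns this into worst-case privacy.

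**Lemma 7.** *Let $r=m$, or let $\delta>0$ and $C_0\log(1/\delta)/\varepsilon\le r\le m$ for a suitable constant $C_0$. For every table and every $A\subseteq[m]$ with $|A|\ge m-r$, let $Q_A$ be a distribution with full support on a fixed finite set, depending only on $A$ and the rows in $A$. Put $\lambda=7(\log m+15)/\varepsilon$.*

*There is an $(\varepsilon,\delta)$-DP algorithm, which is $(\varepsilon,0)$-DP if $r=m$, with the following property. If a random table $Z$ and $Y\sim Q_{[m]}$ satisfy*

$$\mathbb E\left(\frac{Q_A(Y)}{Q_{[m]}(Y)}\right)^{\pm\lambda}\le e^{3(m-|A|)}\tag{3}$$

*for all such $A$ and both signs, then the output of the algorithm on $Z$ is within total variation distance $0.03$ of $Y$.*

To verify (3), we average the statistic over subsets.

**Lemma 8.** *Let $F$ be a symmetric statistic on $n$ samples, and fix a column. Let $U(A)$ be the average of $F$ over the $n$-element subsets of the rows in $A$. If $|A|=a\ge2n$ and $i$ is uniform in $A$, then $X=U(A\setminus\{i\})-U(A)$ satisfies*

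$$\mathbb EX=0,\qquad |X|\le\frac{n\Delta(F)}a,\qquad \mathbb EX^2\le\frac{4nV(F)}{a^2}.$$

*Proof.* The first claim holds by symmetry. Let $b_i$ be the average of $F$ over subsets containing $i$, minus its average over subsets avoiding $i$. Then $X=-(n/a)b_i$.

Choose $n$ disjoint pairs in $A$ uniformly at random, and evaluate $F$ on one random element from each pair. Given the pairs, let $c_i$ be the mean of $F$ when $i$ is selected, minus its mean when the partner of $i$ is selected. Set $c_i=0$ if $i$ is unpaired. Then $|c_i|\le\Delta(F)$ and $b_i=\mathbb E[c_i\mid i\text{ is paired}]$, which proves the second claim.

Given the pairs, the input to $F$ is a random hybrid. Its first-level Fourier coefficients are the values $\pm c_i/2$, one for each pair. Bessel's inequality gives $\sum_ic_i^2\le8V(F)$. Each $i$ is paired with probability $2n/a$, so by Jensen's inequality

$$\sum_ib_i^2\le\frac a{2n}\,\mathbb E\sum_ic_i^2\le\frac{4aV(F)}n .$$

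This proves the third claim. ∎

*Proof of the upper bound in Theorem 4.* Let $F$ be a symmetric statistic attaining $n=B(\varepsilon,\tau)$, and let $m=\lceil CN\log2N\rceil$ for a large constant $C$. Let $U_t$ be the average in Lemma 8 for column $t$. Put $\theta_t(A)=80\,U_t(A)$ if $|A|\ge m/2$, and $\theta_t(A)=0$ otherwise. Under $Q_A$, the bits $y_1,\dots,y_T$ are independent, with

$$\Pr(y_t=1)=\frac1{1+e^{-\theta_t(A)}} .$$

We apply Lemma 7 with $r=m$ if $L=T$, and with $r=\lfloor m/2\rfloor$ otherwise.

On an i.i.d. column, the U-statistic $U_t([m])$ has variance at most $n/m$. It is therefore within $1/20$ of its mean with probability at least $0.99$. Under either hypothesis, $\theta_t([m])$ then has the correct sign and absolute value at least 4. Thus $Y_t$ is correct with probability at least $0.97$, and it remains to prove (3).

Fix $A$ with $s=m-|A|\le m/2$, and fix $t$. Condition on the multiset of entries in column $t$ and on $Y_t$. The law of $Y_t$ depends only on that multiset, so by exchangeability the order of the column is still uniformly random. Deleting the rows outside $A$ one at a time is therefore the same as deleting uniformly random entries.

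By Lemma 8, $X_t=\theta_t(A)-\theta_t([m])$ is a sum of $s$ martingale differences. Each is bounded by $\kappa=320n\varepsilon/m$ and has conditional variance at most $\kappa^2/T$. Our choice of $m$ ensures $\lambda\kappa\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E\cosh(\lambda X_t)\le e^{s/T}.$$

Let $h(\theta)$ be the log-probability of $Y_t$ under parameter $\theta$, and put $G_t=h(\theta_t(A))-h(\theta_t([m]))$. We have $|h'|\le1$, $|h''|\le1/4$, and $\mathbb EX_t=0$. Hence $|G_t|\le|X_t|$ and $|\mathbb EG_t|\le\mathbb EX_t^2/8$. Using $e^x\le1+x+2(\cosh x-1)$ and $\lambda\ge1$,

$$\mathbb Ee^{\pm\lambda G_t}\le1+\frac\lambda8\,\mathbb EX_t^2+2\big(\mathbb E\cosh\lambda X_t-1\big)\le1+3\big(\mathbb E\cosh\lambda X_t-1\big)\le e^{3s/T}.$$

Remove the conditioning. The $G_t$ are independent because the columns are, so multiplying over $t$ gives (3).

Sets with $s>m/2$ occur only when $L=T$. For these, $|\log(Q_A/Q_{[m]})|\le80T$. Since $N\ge T/\varepsilon$, our choice of $m$ gives $80\lambda T\le3s$, and (3) follows. ∎

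The same proof allows a different testing problem and statistic in each column.

## 5 Binary Testing and a General Reduction

**Theorem 9.** *If $\Pi$ can be tested without privacy from $n_0$ samples, then*

$$S^{\rm ind}(\Pi)=\tilde O\left(\frac{n_0+\sqrt{n_0T}+L}\varepsilon\right).$$

*For $n_0\ge2$, testing $\mathrm{Bernoulli}(0)$ against $\mathrm{Bernoulli}(1/n_0)$ takes $O(n_0)$ samples without privacy and has $S^{\rm ind}=\Omega((n_0+\sqrt{n_0T}+L)/\varepsilon)$, even for i.i.d. rows.*

*Proof.* Let $F$ be the average of the expected $\pm1$ answers of the tester on $J$ disjoint batches. It separates, uses $Jn_0$ samples, and has $\Delta(F)\le2/J$ and $V(F)\le1/J$. Take $J=\lceil(2+\sqrt{T/n_0})/\varepsilon\rceil$ and apply Theorem 4.

For the lower bound, apply Lemma 5 with the i.i.d. measures. Let $\varphi(b)$ be the mean of the resulting statistic under bias $b$. Sensitivity gives $|\varphi'(b)|\le m\varepsilon$. The Cramér–Rao inequality gives

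$$|\varphi'(b)|\le\frac{m\varepsilon}{\sqrt{Tb(1-b)}}.$$

Since $\varphi(1/n_0)-\varphi(0)\ge1/5$, integration yields $m=\Omega((n_0+\sqrt{n_0T})/\varepsilon)$. Lemma 6 supplies the last term. ∎

For $T=1$ this argument gives $S(\Pi,\gamma)=\Omega(n_0/\gamma)$ for the binary problem. By Theorem 2, dependent attributes then require $\Omega(n_0\sqrt{TL}/\varepsilon)$ rows.

## 6 Identity Testing

**Theorem 10.**

$$S^{\rm ind}({\tt IT})=\tilde\Theta\left(\frac{\sqrt k}{\alpha^2}+\frac{\sqrt k}{\alpha\sqrt\varepsilon}+\frac{(kT)^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac{\sqrt T}{\alpha\varepsilon}+\frac L\varepsilon\right),$$

$$S^{\rm dep}({\tt IT})=\Theta\left(\frac{\sqrt k}{\alpha^2}+\frac{\sqrt k\,(TL)^{1/4}}{\alpha\sqrt\varepsilon}+\frac{(kTL)^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac{\sqrt{TL}}{\alpha\varepsilon}\right).$$

*Both lower bounds hold for i.i.d. rows, the second up to a factor polylogarithmic in $k$.*

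The second formula follows from Theorem 2 and (1). We prove the first in Sections 6.1 and 6.2, and treat dependent attributes with i.i.d. rows in Section 6.3.

### 6.1 Identity Testing – Upper Bounds

Goldreich [Gol16] gives a randomized map from $[k]$ to $[6k]$ that sends $q$ to the uniform distribution, and sends every distribution $\alpha$-far from $q$ to one that is $\alpha/3$-far from uniform. Applying it independently to each entry preserves exchangeability, independence of columns, and privacy. So we may assume $q=u$. By Theorem 4, it suffices to show

$$B(\varepsilon,\tau)=O(n^*),\qquad n^*=\frac{\sqrt k}{\alpha^2}+P(\varepsilon,\tau).$$

Let $n=\lceil Cn^*\rceil$ for a large constant $C$.

**Case 1: $n\ge k$.** Here

$$\frac{\sqrt k}{\alpha\sqrt\tau}=k^{1/4}\left(\frac{k^{1/3}}{\alpha^{4/3}\tau^{2/3}}\right)^{3/4}=O(n^*).$$

Lemma 1(a) and (1) give $B(\varepsilon,\tau)\le S({\tt IT},\tau)=O(n^*)$.

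**Case 2: $n<k$.** Let $R(x)$ be $n$ minus the number of distinct symbols in $x$. In this range, $R$ is equivalent to the statistic of [DGPP18, ASZ18]. Put $\mu=\mathbb E_uR\le n^2/k$.

We have $\mathbb E_pR=\sum_jf(p_j)$ for the convex function $f(y)=ny-1+(1-y)^n$, and $f''=\Omega(n^2)$ on $[0,1/k]$. Expand around $1/k$ and apply Cauchy–Schwarz to the coordinates with $p_j<1/k$. For $d_{TV}(p,u)\ge\alpha$, this gives

$$\mathbb E_pR\ge\mu+\Gamma,\qquad\Gamma=c\alpha^2n^2/k,$$

for an absolute constant $0<c\le1$.

Deleting a sample lowers $R$ by one if its symbol is repeated, and otherwise leaves $R$ unchanged. At most $2R$ samples have repeated symbols. Efron–Stein thus gives $\operatorname{Var}_pR\le2\mathbb E_pR$.

Let $F=\psi(R)$, where $\psi$ equals $-1$ below $\mu+\Gamma/3$, equals $1$ above $\mu+2\Gamma/3$, and is linear in between. Under either hypothesis, Chebyshev's inequality shows that $F$ differs from the correct value $\pm1$ with probability at most

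$$\frac{18(\mu+\Gamma)}{\Gamma^2}=O\left(\frac k{\alpha^4n^2}\right).$$

So $F$ separates. Also $\Delta(F)\le6/\Gamma\le\varepsilon$.

Finally, deleting a sample can change $\psi(R)$ only if $R\le\mu+\Gamma+1$. Under every product measure, Efron–Stein therefore gives

$$\operatorname{Var}F\le2(\mu+\Gamma+1)\left(\frac6\Gamma\right)^2=O\left(\frac k{\alpha^4n^2}\right)\le n\tau^2 .$$

Hence $B(\varepsilon,\tau)\le n$.

### 6.2 Identity Testing – Lower Bounds for Independent Attributes

For the lower bounds we may assume that $k$ is even and $q=u$. Identify $[k]$ with $[k/2]\times\{\pm1\}$. For $z\in\{\pm1\}^{k/2}$, Paninski's distribution [Pan08]

$$p_{z,\beta}(j,\pm1)=\frac{1\pm\beta z_j}k$$

is at distance $\beta/2$ from $u$.

Lemmas 1(c) and 6 give the first two terms and the last. For the other two, apply Lemma 5 with all i.i.d. measures, and put $v=m\varepsilon^2/T$. Average the statistic over all sign changes within pairs. This preserves separation and the variance bound.

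The mean $\varphi(\beta)$ under $p_{z,\beta}^m$ no longer depends on $z$. So the variance is also at most $v$ under the mixture over uniform $z$. If $J(\beta)$ is the Fisher information of this mixture, then $|\varphi'(\beta)|\le\sqrt{vJ(\beta)}$.

Let $\beta\le2\alpha\le1/2$. Revealing $z$ shows $J(\beta)=O(m)$. For a second bound, condition on the first coordinates of the samples, whose law does not depend on $\beta$. The pairs are then independent. A pair with $M$ samples and sign sum $s$ has likelihood proportional to

$$(1-\beta^2)^{M/2}\cosh(s\operatorname{artanh}\beta).$$

Up to an additive constant, its score is $s\tanh(s\operatorname{artanh}\beta)/(1-\beta^2)$. Its Fisher information is therefore:

- zero if $M\le1$;
- $O(\beta^2\mathbb Es^4)=O(\beta^2M^2)$ if $M\beta^2\le1$;
- $O(M)=O(\beta^2M^2)$ if $M\beta^2>1$, by revealing $z_j$.

In each case it is $O(\beta^2M(M-1))$. Summing over pairs and taking expectations gives $J(\beta)=O(\alpha^2m^2/k)$.

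Since $\varphi(2\alpha)-\varphi(0)\ge1/5$, we conclude that

$$\alpha^2\cdot\frac{m\varepsilon^2}T\cdot\min\left\{m,\frac{\alpha^2m^2}k\right\}=\Omega(1).$$

This gives the remaining two terms.

### 6.3 Identity Testing – Lower Bounds for Dependent Attributes

The tables in Section 3 need not have i.i.d. rows, so new constructions are needed. Let $\mathcal A$ be a private algorithm that is correct on all tables with $m$ i.i.d. rows. By Lemma 1(c), we have $m=\Omega(\sqrt k/\alpha^2)$, and we may assume that $T$ is large. It suffices to prove

$$\alpha m=\Omega\left(\frac1\sigma\right),\qquad\min\left\{\frac{\alpha^2m^2}k,\frac{\alpha^2m^{3/2}}{\sqrt k}\right\}=\Omega\left(\frac1{\sigma\log^4k}\right).\tag{4}$$

The first construction uses distributions that look far from uniform but can be completed to the uniform distribution by adding a small mass. They are built in Appendix C.

**Lemma 11.** *There are random distributions $c_0,c_1$ on $[k]$ such that*

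$$\Pr\big((1-\eta)c_0\le u\text{ pointwise}\big)\ge0.99,\qquad\Pr\big(d_{TV}(c_1,u)\ge\alpha\big)\ge0.99,$$

*and $d_{TV}(\mathbb Ec_0^m,\mathbb Ec_1^m)\le0.03$, with $\eta=2\alpha$. If $m\ge k$ and $k$ exceeds a suitable constant, this can also be achieved with some $\eta\le1$ satisfying $\eta=O(\alpha^2\sqrt{m/k}\,\log^4k)$.*

**Completing all columns with the same rows.** For each $t$, draw an independent copy $c^{(t)}$ of $c_0$. Define a distribution $b^{(t)}$ by $u=(1-\eta)c^{(t)}+\eta b^{(t)}$ when this is possible, and arbitrarily otherwise. Give each row an independent type, which is $0$ with probability $1-\eta$ and each $i\in[d]$ with probability $\eta/d$.

For each entry in column $t$, draw one symbol from $c^{(t)}$ and one from $b^{(t)}$. The table $\Phi(W)$ uses the second symbol exactly when the row has type $i\ge1$ and $W_{it}=0$. Given the distributions $c^{(t)}$, the rows are i.i.d.

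If column $t$ of $W$ is all zeros, the resulting column is uniform with probability at least $0.99$ over $c^{(t)}$. If it is all ones, the column is a sample from $c^{(t)}$, independent of the rest of the table. Replacing it by a sample from $c_1$ changes probabilities by at most $0.03$. So property (i) of Lemma 3 holds.

Row $i$ of $W$ affects only the $M_i$ rows of type $i$, and $\mathbb Ee^{M_i}\le e^{2\eta m/d}$. With probability at least $0.99$, every $M_i$ is at most $2\eta m/d+\log(100d)$. Lemma 3 gives $\eta m=\Omega(1/\sigma)$.

The two choices of $\eta$ prove the first inequality in (4), and also the second when $m\ge k$ and $k$ is large. For bounded $k$, the second follows from the first and $m=\Omega(1/\alpha^2)$.

**Making all columns collide in the same rows.** Now let $m<k$. Split $[k/2]$ into $d$ classes of size at most $k/(2d)+1$. Independently for each row, draw a uniform index $j\in[k/2]$ and flag the row with probability $2\alpha$. Give every entry an independent uniform sign.

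An entry of $\Phi(W)$ consists of the index of its row and its own sign, with one exception. If the row is flagged, its index lies in class $i$, and $W_{it}=1$, then in column $t$ it copies the sign of the first flagged row with the same index.

For fixed $W$, this has the same law as first drawing uniform signs $z_{jt}$ and letting the exceptional entries use those signs. Given $z$, the rows are i.i.d. An all-zero column of $W$ yields the uniform distribution, and an all-one column yields a Paninski distribution with $\beta=2\alpha$. So (i) holds.

Let $M_j$ count the flagged rows with index $j$. It has mean $\mu=4\alpha m/k\le1$. Row $i$ of $W$ affects at most $\sum_{j\in\text{class }i}(M_j-1)_+$ rows, and

$$\mathbb Ee^{(M_j-1)_+}\le1+\sum_{a\ge2}\frac{\mu^ae^{a-1}}{a!}\le e^{5\mu^2}.$$

Multinomial counts are negatively associated, so the exponential moment of a sum is at most the product of these bounds. With probability at least $0.99$, every class therefore affects at most $5\mu^2(k/(2d)+1)+\log(100d)$ rows. Thus (ii) holds with $D=40\alpha^2m^2/k$. Lemma 3 completes the proof of (4) and of Theorem 10. ∎

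Under approximate privacy, the theorem also settles intermediate amounts of dependence.

**Corollary 12.** *Let $\delta>0$, and suppose the columns form $T/w$ known, mutually independent blocks of size $w$. Up to factors polylogarithmic in the bound and in $1/\delta$, the sample complexity of identity testing is $\sqrt k/\alpha^2+P(\varepsilon/\sqrt w,\tau)$.*

*Proof.* Form $w$ groups, each with one column from every block. Run the algorithm for independent attributes on each group, with parameters $\varepsilon/(C\sqrt{w\log(1/\delta)})$ and $\delta/(2w)$, and apply advanced composition. For the lower bound, apply Theorem 10 once to $T$ independent columns and once to $w$ dependent columns. ∎

## 7 Closeness Testing

**Theorem 13.**

$$S^{\rm ind}({\tt CT})=\tilde\Theta\left(\frac{k^{2/3}}{\alpha^{4/3}}+\frac{\sqrt k}{\alpha^2}+P(\tau,\tau)+\frac L\varepsilon\right),\qquad S^{\rm dep}({\tt CT})=\Theta\left(\frac{k^{2/3}}{\alpha^{4/3}}+\frac{\sqrt k}{\alpha^2}+P(\sigma,\sigma)\right).$$

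*Both lower bounds hold for i.i.d. rows, up to a factor polylogarithmic in $k$.*

### 7.1 Closeness Testing – Upper Bounds

Theorem 2 and (2) give the formula for $S^{\rm dep}$. Theorem 4, Lemma 1(a), and (2) give the upper bound on $S^{\rm ind}$.

### 7.2 Closeness Testing – Lower Bounds

Pairing every entry with an independent sample from the reference distribution reduces identity to closeness. So the lower bounds of Theorem 10 carry over. Together with Lemma 1(c), they give every term except $\sqrt k\,T^{1/4}/(\alpha\sqrt\varepsilon)$ for independent attributes.

A closeness tester is *$\rho$-replicable* if, for all $p$ and $q$, two runs on independent samples with shared internal randomness agree with probability at least $1-\rho$. By [AAC+25, Theorem 1.5], for $\rho\le10^{-3}$, such a tester with error at most $\rho$ needs $\Omega(k^{2/3}/(\alpha^{4/3}\rho^{2/3}))$ samples.

Lemma 5 gives a separating $F$ with variance at most $v=m\varepsilon^2/T$ under every $(p\times q)^m$. Compare $F$ with a threshold drawn uniformly from $[-1/20,1/20]$. This tester errs with probability at most $400v$, and two runs disagree with probability at most $10\sqrt{2v}$.

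If $v$ is below a small constant, the cited theorem with $\rho=15\sqrt v$ gives $m^3v=\Omega(k^2/\alpha^4)$. Otherwise the same inequality follows from $m=\Omega(k^{2/3}/\alpha^{4/3})$. Substituting $v$ gives $m^4=\Omega(k^2T/(\alpha^4\varepsilon^2))$, as required. ∎

## A Proof of Lemma 3

For a small constant $c>0$, put

$$\Lambda=\min\{c^2T,\tfrac12\log(1/\delta)\},\qquad d=\lfloor c\sqrt{T/\Lambda}\rfloor\ge1 .$$

For large $T$, we have $\Lambda\ge2\log2T$ and $\log d+10\le\Lambda/2$. Since $d\Lambda=\Omega(\sqrt{TL})$, it suffices to rule out $D\le d\Lambda/(2\varepsilon)$.

Assume this inequality. On input $W$, let $\mathcal M$ draw $\Phi$ and output $\mathcal A(\Phi(W))$ if the event in (ii) holds, and a fixed string otherwise. On that event, one row of $W$ affects at most $\Lambda/\varepsilon$ rows of the table. By group privacy, $\mathcal M$ is $(\Lambda,\delta')$-DP with $\delta'\le\sqrt\delta/\varepsilon\le T^{-2}$. On each constant column, it outputs that constant with probability at least $0.6$.

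Let $\sin^2\vartheta_0=1/(20d)$. Independently for each $t$, draw $\vartheta_t$ uniformly from $[\vartheta_0,\pi/2-\vartheta_0]$, put $p_t=\sin^2\vartheta_t$, and fill column $t$ of $W$ with independent $\mathrm{Bernoulli}(p_t)$ bits. Let $Y=\mathcal M(W)$ and

$$\xi_{it}=\frac{W_{it}-p_t}{\sqrt{p_t(1-p_t)}},\qquad\text{so that}\qquad|\xi_{it}|\le\sqrt{20d}.$$

Put $\varphi_t(\vartheta)=\Pr(Y_t=1\mid\vartheta_t=\vartheta)$. Differentiation gives

$$\varphi_t'(\vartheta)=2\,\mathbb E\Big[Y_t\sum_i\xi_{it}\,\Big|\,\vartheta_t=\vartheta\Big].$$

At the left endpoint the column is all zeros with probability at least $0.95$, so $\varphi_t\le0.43$ there. Likewise $\varphi_t\ge0.57$ at the right endpoint. Integrating and summing over $t$,

$$\sum_{i=1}^d\mathbb E\langle Y,\xi_i\rangle\ge T/25.\tag{5}$$

Let $Y'$ be the output when row $i$ is resampled given $p$. Given $p$ and $Y'$, the $\xi_{it}$ are independent, with mean 0 and variance 1. Apply Bernstein's inequality to $\langle Y',\xi_i\rangle$, and then privacy. For $x>0$, this gives

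$$\Pr\left(\langle Y,\xi_i\rangle>\sqrt{2Tx}+\sqrt{20d}\,x\right)\le e^{\Lambda-x}+\delta'.$$

Also $\langle Y,\xi_i\rangle\le T\sqrt{20d}$. Integrating the tail and summing over $i$,

$$\sum_i\mathbb E\langle Y,\xi_i\rangle=O\left(d\sqrt{T\Lambda}+d^{3/2}\Lambda+d^{3/2}T\delta'\right)=O(cT+1),$$

where the implied constant does not depend on $c$. For small $c$ and large $T$, this contradicts (5). ∎

## B Proof of Lemma 7

Put $\gamma=\varepsilon/7$. All subsets of $[m]$ below have size at least $m-r$. For a table $z$ and an output $y$, let $\ell(A)=\log Q_A(y)$, and define

$$f(A)=\max_{A'\subseteq A}\big\{\ell(A')-\gamma|A\setminus A'|\big\},\qquad w_j(z,y)=\min_{|A|\ge m-j}\big\{f(A)+\gamma(m-|A|)\big\}$$

for $0\le j\le r$.

If $z$ and $z'$ differ at most in row $i$, then for $j<r$,

$$w_{j+1}(z',y)\le w_j(z,y)+2\gamma.\tag{6}$$

To see this, let $A$ attain $w_j(z,y)$, and use $A\setminus\{i\}$ for $z'$. The value $f(A\setminus\{i\})$ is the same for both tables, and it is at most $\gamma$ larger than the value $f(A)$ for $z$. The penalty grows by at most $\gamma$. When $r=m$, the same argument gives $w_m(z',y)\le w_m(z,y)+2\gamma$.

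### B.1 Accuracy

Let

$$G(y)=\max_A\big\{|\ell(A)-\ell([m])|-\gamma(m-|A|)\big\}\ge0 .$$

We have $w_j\le f([m])\le\ell([m])+G$. Since $f\ge\ell$, we also have $w_j\ge\ell([m])-G$. Hence, for every $j$,

$$\sum_y\big|e^{w_j(z,y)}-Q_{[m]}(y)\big|\le\zeta(z):=\sum_yQ_{[m]}(y)\big(e^{G(y)}-1\big).$$

So the distribution proportional to $e^{w_j(z,\cdot)}$ is within total variation distance $\zeta(z)$ of $Q_{[m]}$.

If $G>0$, the maximum is attained at some $A\ne[m]$, and $e^G-1\le e^{\lambda G}$. Bounding that maximum by a sum and using (3),

$$\mathbb E\zeta(Z)\le\sum_{s\ge1}m^s\cdot2e^{3s}e^{-\lambda\gamma s}=2\sum_{s\ge1}e^{-12s}<10^{-4}.$$

Thus $\zeta(Z)\le0.01$ with probability at least $0.99$.

### B.2 Pure privacy

If $r=m$, output $y$ with probability proportional to $e^{w_m(z,y)}$. The exponent has sensitivity $2\gamma$, so this is $(4\gamma,0)$-DP. By Section B.1, the output is within distance $0.02$ of $Y$.

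### B.3 Approximate privacy

Let $h=\lceil2\log(100/\delta)/\gamma\rceil$ and $\delta_1=2e^{-\gamma h}$. Choose $C_0$ so that $r\ge7h$. Define

$$M_j(z)=\sum_ye^{w_j(z,y)},\qquad\nu_z(y)=\sum_{j=h}^{6h}e^{\gamma j+w_j(z,y)}.$$

Write $|\nu_z|$ for the total mass and $\bar\nu_z=\nu_z/|\nu_z|$. Call $z$ *safe* if $e^{\gamma h}M_h(z)\le\delta_1|\nu_z|$.

> **Algorithm 1.** Compute the number of rows that must be changed to make $z$ unsafe, capped at $h$. Add Laplace noise of scale $1/\gamma$. If the result exceeds $h/2$, sample from $\bar\nu_z$. Otherwise return a fixed output.

We first prove privacy. For neighbors $z,z'$ and any event $E$, applying (6) to the terms with $j>h$ gives

$$\nu_{z'}(E)\le e^{3\gamma}\nu_z(E)+e^{\gamma h}M_h(z').$$

Suppose both tables are safe. Exchanging their roles gives $(1-\delta_1)|\nu_z|\le e^{3\gamma}|\nu_{z'}|$. Therefore

$$\bar\nu_{z'}(E)\le e^{6\gamma}\bar\nu_z(E)+2\delta_1 .$$

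The noisy comparison is $(\gamma,0)$-DP, so this pair satisfies the privacy inequality with parameters $(7\gamma,2\delta_1)$, and $2\delta_1\le\delta$. If either table is unsafe, both distances are at most 1, and both runs return the fixed output with probability at least $1-\delta$. Hence the algorithm is $(\varepsilon,\delta)$-DP.

For accuracy, suppose $\zeta(z)\le0.01$. Then every $M_j(z)$ lies in $[0.99,1.01]$. If $z'$ differs from $z$ in at most $h$ rows, applying (6) $h$ times in each direction gives

$$M_h(z')\le e^{2\gamma h}M_0(z),\qquad M_{6h}(z')\ge e^{-2\gamma h}M_{7h}(z).$$

It follows that

$$\frac{e^{\gamma h}M_h(z')}{|\nu_{z'}|}\le\frac{e^{\gamma h}M_h(z')}{e^{6\gamma h}M_{6h}(z')}\le2e^{-\gamma h}.$$

So every such $z'$ is safe, and $z$ passes the comparison with probability at least $0.99$. The distribution $\bar\nu_z$ is a mixture of the distributions proportional to $e^{w_j(z,\cdot)}$, so it is within $0.01$ of $Q_{[m]}$. Adding the probability that $\zeta(Z)>0.01$, the total error is at most $0.03$. ∎

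## C Proof of Lemma 11

For $\eta=2\alpha$, take $c_0=c_1=p_{z,2\alpha}$ for any fixed $z$.

For the second claim, put $M=\frac12\sqrt{k/m}\le\frac12$, $\beta=6\alpha$, $\ell=\lceil C\log k\rceil$, and $\kappa=(2\beta\ell^2/M)^2$. If $\kappa>1$, then $2\alpha=O(\alpha^2\ell^2/M)$, and the first construction suffices. Assume $\kappa\le1$, which implies $\beta\le M$.

Let $g$ be a polynomial of degree at most $\ell$ with $|g|\le1$ on $[-M,0]$. Markov's inequality for polynomials gives $|g^{(j)}(0)|\le(2\ell^2/M)^j$. Hence

$$\left|\frac{g(\beta)+g(-\beta)}2-g(0)\right|\le\cosh\sqrt\kappa-1\le\kappa .$$

By the Hahn–Banach and Riesz theorems, this linear functional is represented on polynomials of degree at most $\ell$ by a signed measure $\nu^+-\nu^-$ on $[-M,0]$ of total variation norm at most $\kappa$. The functional vanishes on constants, so $\nu^+$ and $\nu^-$ have equal mass $a\le\kappa/2$. Writing $\mathbf e_x$ for the point mass at $x$, the distributions

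$$\pi_0=\frac{\mathbf e_0+\nu^+}{1+a},\qquad\pi_1=\frac{(\mathbf e_\beta+\mathbf e_{-\beta})/2+\nu^-}{1+a}$$

have the same first $\ell$ moments. To define $c_b$, draw $x_1,\dots,x_k$ independently from $\pi_b$ and let $c_b(j)$ be proportional to $1+x_j$.

Under $\pi_0$, we have $x_j\le0$ and $\mathbb E|x_j|\le\kappa M/2$. Put $\eta=\min\{1,50\kappa M\}$, which has the claimed order. With probability at least $0.99$, the average of the $|x_j|$ is at most $\eta$. In that case $(1-\eta)c_0\le u$.

Under $\pi_1$, each of the values $\pm\beta$ has probability at least $1/3$. For large $k$, both occur at least $k/4$ times with probability at least $0.99$. The normalizing sum is at most $3k/2$. Pairing coordinates with opposite values then gives

$$d_{TV}(c_1,u)\ge\frac12\cdot\frac k4\cdot\frac{2\beta}{3k/2}=\alpha .$$

It remains to compare the samples. Put $\mu=4m/k$, so that $\mu M^2=1$, and give symbol $j$ an independent $\mathrm{Poisson}(\mu(1+x_j))$ count. The likelihood ratios $R_x$ of $\mathrm{Poisson}(\mu(1+x))$ with respect to $\mathrm{Poisson}(\mu)$ satisfy $\mathbb E R_xR_{x'}=e^{\mu xx'}$. The squared $L^2$ distance between the two mixed likelihood ratios is therefore

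$$\sum_{j>\ell}\frac{\mu^j}{j!}\left(\int x^j\,d\pi_0-\int x^j\,d\pi_1\right)^2\le4\sum_{j>\ell}\frac1{j!}.$$

For large $C$, Cauchy–Schwarz and a sum over the $k$ symbols show that the two count vectors are within total variation distance $0.01$.

The total count is Poisson with mean at least $2m$. Since $m\ge k$ is large, it is at least $m$ with probability at least $0.99$. Given $x_1,\dots,x_k$ and the total count, the symbols in random order are i.i.d. from $c_b$. Keeping the first $m$ of them gives $d_{TV}(\mathbb Ec_0^m,\mathbb Ec_1^m)\le0.03$. ∎
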